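\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_{2}}
\newcommand{\gen}{\mathcal{L}}

\title{Anchored Langevin Algorithms:\\ A Short Proof of the 2-Wasserstein Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchored Langevin algorithms sample non-smooth and heavy-tailed targets by discretizing a diffusion with state-dependent noise. Their main guarantee, due to G\"urb\"uzbalaban, Nguyen, Zhang and Zhu, consists of (i) a mean-square error bound that is uniform in time, and (ii) a non-asymptotic bound in the 2-Wasserstein distance. Its proof feeds five lemmas into a general local-to-global error theory. We prove both bounds with one application of It\^o's formula and one triangle inequality. The first bounds the error by the length of a step, and the second bounds the length of a step by the error. We need no local error estimates, no separate contraction lemma and no uniform moment bound for the iterates. The theorem is recovered under the same assumption and with the same exponential rate, for a larger range of stepsizes and with smaller constants.
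\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning call for samples from a density $\pi(x)\propto e^{-U(x)}$ on $\R^d$. The unadjusted Langevin algorithm produces approximate samples by applying the Euler--Maruyama scheme to $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$, where $W$ is a standard Brownian motion in $\R^d$. This needs the gradient of $U$, and when $\pi$ has heavy tails the diffusion may fail to be exponentially ergodic \citep{RT96}.

To address both difficulties, \citet{GNZZ25} choose a differentiable reference potential $U_0$ and study the \emph{anchored Langevin SDE}
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dW_t,
\qquad b:=-e^{U-U_0}\nabla U_0,\qquad \sigma:=e^{(U-U_0)/2}.
\end{equation}
Its discretization with stepsize $\eta>0$ is the \emph{anchored Langevin dynamics}
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k+\eta\, b(x_k)+\sqrt2\,\sigma(x_k)\bigl(W_{\eta(k+1)}-W_{\eta k}\bigr).
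\end{equation}
Let $\nu_k$ be the law of $x_k$. Their main theorem \citep[Section~4.1, Theorem~14]{GNZZ25} states that, when the coefficients are Lipschitz and contractive at a rate $\beta>0$, and $X_0=x_0$,
\begin{equation}\label{eq:goal}
\E\|X_{\eta k}-x_k\|^2\le C^2\eta,
\qquad
\W(\nu_k,\pi)\le\sqrt2\,e^{-\beta k\eta}\,\W(\nu_0,\pi)+\sqrt2\,C\eta^{1/2},
\end{equation}
for all $k$ and all $\eta\le\eta_{\max}$, with explicit $C$ and $\eta_{\max}$. They regard the state dependence of $\sigma$ as an obstacle to a direct synchronous coupling, and use the mean-square framework of \citet{LZT22} instead.

We show that a direct coupling suffices. Let $\delta$ be the largest root-mean-square length of a step of \eqref{eq:scheme} up to a fixed time. Our proof consists of two inequalities of the form
\[
\text{error}\ \le\ e^{-\beta t}\cdot\text{initial error}+\kappa\,\delta,
\qquad\qquad
\delta\ \le\ \text{step length under }\pi+\theta\cdot\text{error},
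\]
where $\kappa$ is a constant and $\theta=O(\sqrt\eta)$. When $\kappa\theta<1$ they can be solved for $\delta$, and the result does not depend on the time horizon. This has two consequences.

First, we obtain a single estimate that compares the iterates with \emph{every} solution of \eqref{eq:sde} (Theorem~\ref{thm:main}). Starting the solution at $x_0$ gives the mean-square bound, and starting it from $\pi$ gives the Wasserstein bound.

Second, we recover \eqref{eq:goal} at full strength (Theorem~\ref{thm:source}). On the whole range $\eta\le\eta_{\max}$, the constant $C$ can be replaced by $C/4$ and the factors $\sqrt2$ can be dropped.

No result of \citet{GNZZ25} is used. Beyond basic It\^o calculus we quote only Echeverr\'ia's classical criterion, which serves to check that $\pi$ is invariant and involves neither rates nor discretization.

\section{Related Work}

The proof in \citet{GNZZ25} follows the analysis of the mirror Langevin algorithm by \citet{LTVW22}. It rests on five estimates: contraction of the SDE, a short-time deviation bound for two solutions, an increment bound for one solution, a local weak error bound, and a local strong error bound. Theorems~3.3 and~3.4 of \citet{LZT22} then turn these into global bounds. That framework also covers higher-order schemes, where it is useful to distinguish weak from strong local errors. For \eqref{eq:scheme} the distinction is unnecessary. \citet[Theorem~2]{HFBE23} use mean-square analysis to prove a Wasserstein bound in the special case where $\sigma^2$ is strongly convex and $b$ is a negative multiple of $\nabla\sigma^2$.

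The closest argument to ours is the standard one that interpolates the Euler scheme in continuous time and applies It\^o's formula to the squared error. \citet{FG17} work with this interpolation on an infinite horizon, allowing superlinear drift and adaptive steps, for a bounded diffusion coefficient and with unspecified constants. That route has three separate long-time estimates: a uniform moment bound for the scheme, an error bound, and contraction of the SDE (their Theorem~1, Theorem~2 and Lemma~3). Our first inequality is the standard It\^o computation. We keep it in terms of the $L^2$ norm and do not split products by Young's inequality, so it retains the full rate $\beta$ and makes a contraction lemma redundant. Our second inequality makes the moment bound redundant.

The second inequality also has precedents. Comparing the iterates with a stationary solution, so that only moments of $\pi$ appear, is the method of \citet{DK19} for additive noise; the bounds of \citet{HFBE23} are likewise expressed through moments of $\pi$. In their relative entropy analysis for additive noise, \citet{VW19} bound the mean squared gradient at an iterate by its value under $\pi$ plus a multiple of the current error, and absorb the latter. A related absorption underlies the bias estimates of \citet{DE24}. Our contribution is to combine these devices so that one estimate yields all of \eqref{eq:goal}, including its constants.

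Anchoring has since been extended to reflected \citep{TWWZZ26}, non-reversible \citep{AWWZ26} and underdamped \citep{FNZ26} dynamics. We do not treat these variants, nor the results of \citet{GNZZ25} on ergodicity under weaker drift conditions, time changes and Gaussian smoothing.

\subsection*{Notations}
\begin{itemize}
\item $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.
\item $\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$ for a random vector $Z$, and $\|f\|_{L^2(\pi)}:=(\int f^2\,d\pi)^{1/2}$ for a function $f$.
\item $\W(\mu,\nu)$ is the minimum of $\|Z-Z'\|_{L^2}$ over couplings of $Z\sim\mu$ and $Z'\sim\nu$.
\end{itemize}

\section{Anchored Langevin SDE}

Throughout, $U$ is continuous, $U_0$ is differentiable, and $\int_{\R^d}e^{-U(x)}dx<\infty$. The following is the assumption under which \citet{GNZZ25} state \eqref{eq:goal}. They write the left side of \eqref{eq:A3} as the Hilbert--Schmidt norm of $\sigma(x)I_d-\sigma(y)I_d$.

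\begin{assumption}\label{ass}
There are constants $L$ and $0<\alpha<m$ such that, for all $x,y\in\R^d$,
\begin{align}
\langle b(x)-b(y),x-y\rangle&\le-m\|x-y\|^2,\label{eq:A1}\\
\|b(x)-b(y)\|&\le L\|x-y\|,\label{eq:A2}\\
\sqrt d\,|\sigma(x)-\sigma(y)|&\le\sqrt\alpha\,\|x-y\|.\label{eq:A3}
\end{align}
\end{assumption}

We set $\beta:=m-\alpha>0$, and note that \eqref{eq:A1} and \eqref{eq:A2} force $m\le L$. All initial values are square integrable and jointly independent of $W$. This loses nothing, since the constant $C$ in \eqref{eq:goal} is infinite when $\E\|x_0\|^2=\infty$. The next lemma is all that we need to know about the target.

\begin{lemma}\label{lem:pi}
Under Assumption~\ref{ass}, $\pi$ is invariant for \eqref{eq:sde} and has a finite second moment.
\end{lemma}

\section{Anchored Langevin Dynamics}

\subsection{Non-asymptotic analysis by direct coupling}

A step of \eqref{eq:scheme} taken from the point $x$ has root-mean-square length
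\[
h(x):=\left(\eta^2\|b(x)\|^2+2d\eta\,\sigma(x)^2\right)^{1/2}.
\]
Define
\[
\kappa:=\frac{L+3\alpha}{\beta}\in\left[1,\frac{4L}{\beta}\right],
\qquad
\theta:=\left(\eta^2L^2+2\alpha\eta\right)^{1/2}.
\]
Since $h(x)$ is the norm of the vector $(\eta b(x),\sqrt{2d\eta}\,\sigma(x))\in\R^{d+1}$, conditions \eqref{eq:A2} and \eqref{eq:A3} show that $h$ is $\theta$-Lipschitz. We can now state our estimate.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\kappa\theta<1$. Let
\[
\varepsilon:=\frac{\kappa}{1-\kappa\theta}\left(\|h\|_{L^2(\pi)}+\theta\,\W(\nu_0,\pi)\right).
\]
Then every solution $X$ of \eqref{eq:sde} driven by the same Brownian motion as \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
\|X_{\eta k}-x_k\|_{L^2}\le e^{-\beta k\eta}\|X_0-x_0\|_{L^2}+\varepsilon,\qquad k\ge0.
\end{equation}
In particular, $\W(\nu_k,\pi)\le e^{-\beta k\eta}\,\W(\nu_0,\pi)+\varepsilon$, and $\E\|X_{\eta k}-x_k\|^2\le\varepsilon^2$ if $X_0=x_0$.
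\end{theorem}

\begin{remark}
The formulas for $b$ and $\sigma$ enter the proof only through Lemma~\ref{lem:pi}. Theorem~\ref{thm:main} therefore holds for any coefficients that satisfy Assumption~\ref{ass} and any invariant law $\pi$ with a finite second moment.
\end{remark}

\subsection{Recovering the original constants}

We next recall the constants in \eqref{eq:goal}. Let $x_*$ be the minimizer of $U_0$, so that $b(x_*)=0$, and abbreviate
\begin{align*}
a&:=1+4\alpha, & D&:=2L\sqrt a+20La,\\
V&:=\|x_*\|+\sqrt d\,\sigma(x_*), & C_3&:=\left(4\E\|x_0\|^2+6\E_{X\sim\pi}\|X\|^2\right)^{1/2}.
\end{align*}
In this notation, \citet{GNZZ25} take $C_1:=3L\sqrt a\,V$, $C_2:=7aV$ and
\begin{align}
\eta_{\max}&:=\min\left\{\frac1{L^2+4\alpha},\ \frac1{4\beta},\ \frac{\beta}{800a^2},\ \frac{\beta^2}{128D^2}\right\},\label{eq:etamax}\\
C&:=\frac{2C_1+8LC_2+2\sqrt2\,C_3D}{\beta}+\frac{2C_2+10\sqrt2\,aC_3}{\sqrt\beta}.\label{eq:C}
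\end{align}
Substituting these into Theorem~\ref{thm:main} gives their theorem in a slightly stronger form.

\begin{theorem}\label{thm:source}
Suppose that Assumption~\ref{ass} holds, $0<\eta\le\eta_{\max}$ and $X_0=x_0$. Then, for all $k\ge0$,
\[
\E\|X_{\eta k}-x_k\|^2\le\frac{C^2}{16}\,\eta,
\qquad
\W(\nu_k,\pi)\le e^{-(m-\alpha)k\eta}\,\W(\nu_0,\pi)+\frac C4\,\eta^{1/2}.
\]
In particular, \eqref{eq:goal} holds.
\end{theorem}

\section{Conclusion}

The mean-square and Wasserstein guarantees for anchored Langevin dynamics are two instances of one synchronous coupling estimate. State-dependent noise adds a single term to It\^o's formula, and the condition $\alpha<m$ controls it. Long-time stability of the iterates needs no proof of its own, because the same estimate keeps them close to a stationary solution.

\appendix

\section{Technical Background}\label{app:background}

We use two textbook facts about \eqref{eq:sde} with globally Lipschitz $b$ and $\sigma$.
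\begin{itemize}
\item \textbf{Well-posedness.} For each square-integrable $X_0$ independent of $W$ there is a unique strong solution, and $\E\sup_{t\le T}\|X_t\|^2<\infty$ for every $T<\infty$. The martingale problem for the generator $\gen:=\sigma^2\Delta+b\cdot\nabla$ on $C_c^\infty(\R^d)$ is well posed. See \citet[Chapter~5]{KS91}.
\item \textbf{Echeverr\'ia's criterion.} If a probability measure $\mu$ satisfies $\int\gen f\,d\mu=0$ for all $f\in C_c^\infty(\R^d)$, then $X_0\sim\mu$ implies $X_t\sim\mu$ for all $t\ge0$. This is the theorem of \citet{E82}, also in \citet[Chapter~4, Theorem~9.17]{EK86}, combined with well-posedness.
\end{itemize}

\section{Technical Proofs}

\subsection*{Proof of Lemma~\ref{lem:pi}}

The gradient $\nabla U_0=-b/\sigma^2$ is continuous. For $f\in C_c^\infty(\R^d)$ we have $e^{-U}\gen f=\operatorname{div}(e^{-U_0}\nabla f)$, so $\int\gen f\,d\pi=0$, and $\pi$ is invariant by Echeverr\'ia's criterion.

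By \eqref{eq:A1} and \eqref{eq:A3}, there is a constant $c>0$ such that
\[
\gen\|x\|^2\le-2m\|x\|^2+2\|b(0)\|\|x\|+2\bigl(\sqrt d\,\sigma(0)+\sqrt\alpha\,\|x\|\bigr)^2\le c-\beta\|x\|^2.
\]
Take a smooth nonincreasing $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Then $f_R(x):=-\int_{\|x\|^2}^\infty\chi(s/R)\,ds$ belongs to $C_c^\infty(\R^d)$, and $\chi'\le0$ gives $\gen f_R\le\chi(\|x\|^2/R)\,\gen\|x\|^2$. Integrating against $\pi$ yields $\beta\int\|x\|^2\chi(\|x\|^2/R)\,d\pi\le c$. Letting $R\to\infty$ gives $\int\|x\|^2d\pi\le c/\beta$.
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:main}}

Fix $n\ge1$ and let $\delta:=\max_{0\le k\le n}\|h(x_k)\|_{L^2}$. This is finite, because $b$ and $\sigma$ grow at most linearly and so each $x_k$ is square integrable. For $t=\eta k+s$ with $0\le k<n$ and $0\le s\le\eta$, interpolate the iterates by
\[
Y_t:=x_k+s\,b(x_k)+\sqrt2\,\sigma(x_k)(W_t-W_{\eta k}).
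\]
The Brownian increment is centered and independent of $x_k$, so
\begin{equation}\label{eq:lag}
\|Y_t-x_k\|_{L^2}^2=\E\left[s^2\|b(x_k)\|^2+2ds\,\sigma(x_k)^2\right]\le\delta^2.
\end{equation}

\medskip\noindent\emph{Step 1: the step length bounds the error.}
Let $u(t):=\|X_t-Y_t\|_{L^2}$, and apply It\^o's formula to $\|X_t-Y_t\|^2$. Both $\sup_{t\le\eta n}\|X_t\|$ and $\sup_{t\le\eta n}\|Y_t\|$ are square integrable, so $u$ is continuous and, by the Burkholder--Davis--Gundy inequality, the stochastic integral has mean zero. For $\eta k<t<\eta(k+1)$ we get
\begin{align*}
\tfrac12(u^2)'(t)&=\E\langle X_t-Y_t,\,b(X_t)-b(x_k)\rangle+d\,\E|\sigma(X_t)-\sigma(x_k)|^2\\
&\le-mu^2+L\delta u+\alpha(u+\delta)^2.
\end{align*}
In the first term we added and subtracted $b(Y_t)$, and used \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:lag}. In the second we used \eqref{eq:A3} and $\|X_t-x_k\|_{L^2}\le u+\delta$.

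Wherever $u>\kappa\delta$ we have $\delta^2\le\delta u$, since $\kappa\ge1$. Dividing by $u$ there gives
\[
u'\le-\beta u+(L+3\alpha)\delta=-\beta(u-\kappa\delta).
\]
Thus the continuous function $e^{\beta t}(u(t)-\kappa\delta)$ is nonincreasing on every interval on which it is positive, and so it never exceeds $u(0)$. At the grid points this says
\begin{equation}\label{eq:step1}
\|X_{\eta k}-x_k\|_{L^2}\le e^{-\beta k\eta}\|X_0-x_0\|_{L^2}+\kappa\delta,\qquad 0\le k\le n.
\end{equation}

\medskip\noindent\emph{Step 2: the error bounds the step length.}
Enlarging the probability space if necessary, choose $X_0^\pi\sim\pi$ with $\|X_0^\pi-x_0\|_{L^2}=\W(\nu_0,\pi)$ and $(x_0,X_0^\pi)$ independent of $W$. Let $X^\pi$ be the solution of \eqref{eq:sde} started there. By Lemma~\ref{lem:pi}, $X_t^\pi\sim\pi$ for all $t$. Since $h$ is $\theta$-Lipschitz, \eqref{eq:step1} applied to $X^\pi$ gives
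\[
\delta\le\max_{0\le k\le n}\left(\|h(X^\pi_{\eta k})\|_{L^2}+\theta\,\|X^\pi_{\eta k}-x_k\|_{L^2}\right)
\le\|h\|_{L^2(\pi)}+\theta\,\W(\nu_0,\pi)+\kappa\theta\,\delta.
\]
As $\delta<\infty$ and $\kappa\theta<1$, this rearranges to $\kappa\delta\le\varepsilon$. Since $n$ was arbitrary, \eqref{eq:step1} gives \eqref{eq:main}. The last two claims follow by taking $X=X^\pi$ and $X_0=x_0$, respectively.
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:source}}

By Theorem~\ref{thm:main}, it suffices to check that $\kappa\theta\le1/2$ and $\varepsilon\le C\sqrt\eta/4$.

The first entry of \eqref{eq:etamax} gives $\eta L^2\le1$, so $\theta\le\sqrt{a\eta}$. The last entry and $D\ge20La$ give $\sqrt\eta\le\beta/(160La)$. As $\kappa\le4L/\beta$ and $a\ge1$, we obtain $\kappa\theta\le1/40$.

Write $M_0:=\|x_0\|_{L^2}$ and $M_\pi:=(\E_{X\sim\pi}\|X\|^2)^{1/2}$. Then $\W(\nu_0,\pi)\le M_0+M_\pi$, and the Cauchy--Schwarz inequality gives $M_0+2M_\pi\le(\frac14+\frac46)^{1/2}C_3\le C_3$. Since $h$ is $\theta$-Lipschitz and $h(x_*)=\sqrt{2d\eta}\,\sigma(x_*)$,
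\[
\|h\|_{L^2(\pi)}+\theta\,\W(\nu_0,\pi)
\le h(x_*)+\theta\left(\|x_*\|+M_0+2M_\pi\right)
\le\sqrt{2a\eta}\,(V+C_3).
\]
Keeping only the terms $8LC_2$ and $2\sqrt2\,C_3D$ in \eqref{eq:C} shows that $C\ge56La(V+C_3)/\beta$. Therefore
\[
\varepsilon\le\frac{8L}{\beta}\sqrt{2a\eta}\,(V+C_3)\le\frac{8\sqrt2}{56}\,C\sqrt\eta\le\frac C4\sqrt\eta,
\]
as required.
\hfill$\Box$

\end{document}
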